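\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{Detecting Feedback Loops in Spatially Varying Gene Regulatory Networks via Multiresolution Tests:\\ Minimax Rates That Depend on Loop Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Directed cyclic graphs are used to report feedback loops from spatial transcriptomic data. However, a network can be acyclic at every location and still contain each edge of a loop somewhere in the tissue. We determine how strong a loop must be before it can be distinguished from such a patchwork. We observe $n$ cells at random locations in $[0,1]^q$. A fixed number of genes follow a stable linear structural equation model whose noises are independent, non-Gaussian and sub-exponential, with unknown laws. The coefficients, intercepts, noise moments and location density are $\nu$-H\"older, with $\nu$ and the bounds defining the model known. We construct one test that is asymptotically valid for all locally acyclic networks and detects a loop once its weakest link has $L_2$ norm of order $n^{-\nu/(2\nu+q-q/d)}$. Here $d=2k$ for a general loop of length $k$, $d=k$ if the sign of the feedback is the same throughout the tissue, and $d=2$ if the loop has constant coefficients. These rates are minimax optimal, without logarithmic factors, whenever $\nu\ge q/(2d)$. Thus loop length enters the exponent, and even a spatially constant loop cannot be certified at the parametric rate. The test does not require the cyclic network itself to be identifiable.

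\vspace{5pt}
\noindent\textbf{Keywords:} Directed cyclic graphs; Covariate-dependent graphs; Minimax testing; Moment matching; Spatial transcriptomics
\end{abstract}

\section{Introduction}

Spatial transcriptomics records gene expression together with position in a tissue \citep{maynard2021}. It therefore lets one ask how a gene regulatory network changes from place to place. Feedback is of particular interest, because a closed loop can act as a switch or as a homeostatic control. Such behavior requires all edges of the loop to be active at the same place. If gene 1 regulates gene 2 in one patch and gene 2 regulates gene 1 in the next, no cell has feedback.

Our motivation is the work of \citet{dawn2025}, who model a spatially varying network by a covariate-dependent directed cyclic graph (DCG). They fit stable DCGs within the clusters of a random partition, average over partitions, and report feedback loops in the human prefrontal cortex. Their theory concerns stability and prior support. It leaves open when such data can establish that feedback exists at all. Each location is observed once, so neighboring cells must be pooled, and pooling can close a loop that is open at every location.

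The competing explanation is itself a standard model. Directed acyclic graphs (DAGs) that vary with covariates have been developed by \citet{ni2019}, \citet{zhou2023} and \citet{thompson2024}. Mixtures of DAGs are studied by \citet{saeed2020} and \citet{strobl2023}, the latter as a way to represent cycles. These works fit heterogeneous acyclic models and do not give limits for testing them against feedback.

Research on DCGs has mostly addressed identifiability and structure learning with fixed coefficients \citep{richardson1996,lacerda2008,rothenhausler2015,madaleno2026,oh2026}; see \citet{ni2026} for a review. \citet{schkoda2025} give goodness-of-fit tests for linear non-Gaussian models, again with fixed coefficients. \citet{zhou2022} allow covariate-dependent coefficients and identify a common graph in several cases. We know of no earlier detection rate for feedback against a null hypothesis whose causal order may change with location.

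In this article, we obtain that rate for $\nu$-H\"older linear non-Gaussian models without hidden confounders. The strength of a loop at a location is the magnitude of its weakest edge there. The smallest detectable strength, in $L_2$ norm over the tissue, is of order
\begin{equation}\label{eq:rate}
\rho_d=n^{-\nu/(2\nu+q-q/d)},
\end{equation}
where each edge of the loop adds one to $d$ if its sign is fixed and two if its sign may change. A loop with constant coefficients has $d=2$, whatever its length. The upper bound holds for every $\nu>0$, and the matching lower bound holds for $\nu\ge q/(2d)$. For a planar tissue, all cases are therefore settled when $\nu\ge1/2$. Each $\rho_d$ is polynomially smaller than the usual estimation rate $n^{-\nu/(2\nu+q)}$ \citep{stone1982}, and its exponent approaches that of estimation as $d$ grows.

Several tools come from nonparametric statistics. The rate $\rho_2$ is the classical signal detection rate \citep{ingster2003}. For $q=1$ and even $d$, $\rho_d$ is the rate of \citet{lepski1999} for estimating an $L_d$ norm in white noise. Our lower bound uses moment matching, as in that paper and in \citet{cai2011}. Our upper bound expands a functional around a pilot estimate and keeps selected combinations of resolutions, following \citet{birge1995}, \citet{kerk1996} and \citet{robins2008}. The additional steps are a reduction of local acyclicity to functionals that vanish to order $d$ at the pilot, an error bound of order $\rho_d^d$ for such functionals, and a parity construction that hides a loop among DAGs.

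Section~\ref{sec:model} sets out the model and the hypotheses. Section~\ref{sec:test} constructs the test, Section~\ref{sec:rates} states the rates, and Section~\ref{sec:disc} discusses their scope. The main proof is in Appendix~\ref{app}.

\section{Model and Hypotheses}\label{sec:model}

\subsection{Notations and General Formulation}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The location $X\in[0,1]^q$ has density $g$, and the expression vector $Y\in\R^p$ satisfies the structural equation model
\begin{equation}\label{eq:sem}
Y=M(X)+B(X)Y+E .
\end{equation}
The edge $e=(j'\to j)$ has coefficient $B_e=B_{jj'}$ and is present at $x$ if $B_e(x)\neq0$. A \textit{loop} is the edge set of a directed cycle through distinct genes.

The $\nu$-H\"older norm of a function is the maximum of the sup norms of its derivatives up to order $\lceil\nu\rceil-1$ and the H\"older constants, with exponent $\nu-\lceil\nu\rceil+1$, of the derivatives of that order. Integrals over $x$ and the norm $\|\cdot\|_2$ refer to Lebesgue measure on $[0,1]^q$.

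Fix $\nu>0$, an integer $R\ge4$ and $L\ge2$. Let $\cP$ be the set of models satisfying the following conditions.
\begin{itemize}
\item[(A1)] \textit{Stability.} For every $x$, $B(x)$ has zero diagonal and spectral radius at most $1-1/L$.
\item[(A2)] \textit{Non-Gaussian noise.} Given $X=x$, the noises $E_1,\dots,E_p$ are independent, $\E(e^{|E_j|/L}\mid X=x)\le L$, and the cumulants $\kappa_{jr}(x)$ of $E_j$ satisfy $\max_{3\le r\le R}|\kappa_{jr}(x)|\ge1/L$.
\item[(A3)] \textit{Smoothness.} We have $g\ge1/L$. The functions $g$, $M_j$, $B_e$ and $\E(E_j^r\mid X=\cdot)$, $r\le R$, have $\nu$-H\"older norm at most $L$.
\end{itemize}
All these functions and the noise laws are unknown. We take $L$ large enough that standard Laplace noise, the family used by \citet{dawn2025}, and standard logistic noise are allowed. Unless stated otherwise, $C$ denotes a constant depending only on $p,q,\nu,R,L$, which may change from line to line.

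\subsection{Local Acyclicity and Its Alternatives}

The null hypothesis is
\[
\cH_0=\{P\in\cP:\ \text{the graph of $B(x)$ is acyclic for every $x$}\}.
\]
The causal order may change with $x$. For example, with $\nu=1$, the functions $B_{12}(x)=(x_1-\tfrac12)_+$ and $B_{21}(x)=(\tfrac12-x_1)_+$ give a null network. Its average over any ball centered on $\{x_1=\frac12\}$ has the loop $1\rightleftarrows2$.

For a set of edges $\cC$, write $w_\cC(x)=\min_{e\in\cC}|B_e(x)|$. If $\cC$ is a loop, this is the smallest change in $B(x)$ that opens it.

\begin{definition}[Alternatives]\label{def:alt}
Let $2\le k\le p$, $0\le k'\le k$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] $\cH_{k,k'}(\epsilon)$ consists of the models in $\cP$ with a loop $\cC$ of length $k$ such that $\|w_\cC\|_2\ge\epsilon$ and the product of $B_e(x)$ over some $k-k'$ edges of $\cC$ is nonnegative for all $x$ or nonpositive for all $x$. Its \textit{degree} is $d=k+k'$.
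\item[(b)] $\cH_k^{\mathrm{const}}(\epsilon)$ consists of the models in $\cP$ with a loop $\cC$ of length $k$ whose coefficients do not depend on $x$ and satisfy $w_\cC\ge\epsilon$. Its \textit{degree} is $d=2$.
\end{itemize}
\end{definition}

The choice $k'=k$ imposes no sign restriction. The choice $k'=0$ says that the loop, wherever it is closed, is always a positive feedback or always a negative feedback. The loop and its signs are unknown, and edges outside it may be strong.

\subsection{Feedback Is Visible in Finitely Many Moments}

Non-Gaussianity identifies $I-B(x)$ only up to permutation and scaling of its rows \citep{comon1994,lacerda2008}. This ambiguity does not affect our problem, because it can be resolved unless some loop is strong.

Let $G(B)$ be the largest absolute loop gain $\prod_{e\in\cC}|B_e|$ over all loops $\cC$. Then $G(B)=0$ exactly when $B$ is acyclic. Let $\phi(y)$ list the monomials in $y$ of degree at most $R$, including the constant, and put
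\[
\mu(x)=g(x)\,\E\{\phi(Y)\mid X=x\}.
\]
By (A1), $|\det(I-B(x))|\ge L^{-p}$. Hence, by (A3), the coordinates of $\mu$ have $\nu$-H\"older norm at most $C$.

\begin{proposition}\label{prop:id}
There are infinitely differentiable, compactly supported maps $\Psi$ (matrix-valued) and $\Psi_0$ (real-valued) such that, for every model in $\cP$ and every $x$,
\begin{itemize}
\item[(i)] $\Psi(\mu(x))=B(x)$ if $G(B(x))\le1-1/L$;
\item[(ii)] $\Psi_0(\mu(x))=0$ if $G(B(x))=0$, and $\Psi_0(\mu(x))=1$ if $G(B(x))\ge1-1/L$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\theta=(B,\kappa)$, where $B$ has zero diagonal, put $A=(I-B)^{-1}$ and $Q_j(s)=\sum_{r=3}^R\kappa_{jr}s^r/r!$. Let $T(\theta)$ be the polynomial $t\mapsto\sum_jQ_j((A^\top t)_j)$. At the true parameter, its coefficients give the conditional cumulants of $Y$ of orders $3$ to $R$, so they are polynomials in $\mu(x)/g(x)$. The parameters lie in a compact set $\cK$ on which $I-B$ is invertible and no $Q_j''$ is the zero polynomial. Note that $Q_j''(0)=0$.

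Suppose $T(\theta)=T(\theta^*)$ on $\cK$, and put $\Gamma=(I-B^*)A$. Substituting $t=(I-B^*)^\top v$ gives $\sum_lQ_l((\Gamma^\top v)_l)=\sum_jQ_j^*(v_j)$. Differentiating in $v_j$ and $v_{j'}$ for $j\ne j'$ yields
\[
\sum_l\Gamma_{jl}\Gamma_{j'l}Q_l''(s_l)=0\qquad\text{for all }s\in\R^p .
\]
Thus $\Gamma_{jl}\Gamma_{j'l}=0$ for all $l$. Since $\Gamma$ is invertible, row $j$ of $I-B^*$ is a multiple of row $\pi(j)$ of $I-B$ for a permutation $\pi$. If $\pi$ is the identity, the unit diagonals force $B^*=B$, and then $\theta^*=\theta$. Otherwise $B^*_{j\pi(j)}B_{\pi(j)j}=1$ along a cycle of $\pi$, so $G(B)G(B^*)\ge1$. This is the reciprocal-gain argument of \citet{lacerda2008} and \citet{rothenhausler2015}. It shows that $T$ is injective on $\cK_0=\cK\cap\{G\le1-1/L\}$. It also shows that $\cK\cap\{G=0\}$ and $\cK\cap\{G\ge1-1/L\}$ have disjoint compact images, so some smooth function equals $0$ on the first image and $1$ on the second.

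Next, $T$ is an immersion at each point of $\cK$. Suppose its derivative vanishes in the direction $(\dot B,\dot\kappa)$. With $U=\dot BA$ and $s=A^\top t$, this reads
\[
\sum_j\dot Q_j(s_j)+\sum_{j,j'}U_{j'j}\,s_{j'}Q_j'(s_j)=0 .
\]
Differentiating in $s_j$ and $s_{j'}$, $j\neq j'$, and setting $s_{j'}=0$ shows that $U$ is diagonal. As $\dot B=U(I-B)$ has zero diagonal, $U=0$. Hence $\dot B=0$ and $\dot\kappa=0$.

Each $\theta\in\cK_0$ therefore has an open neighborhood $V$ on which $T$ has a smooth left inverse. By compactness and injectivity, a small ball around $T(\theta)$ misses $T(\cK_0\setminus V)$. A partition of unity on finitely many such balls gives a smooth map that inverts $T$ on $\cK_0$. To obtain $\Psi$ and $\Psi_0$, compose with the map from $\mu$ to the cumulants, recalling that $g$ is a coordinate of $\mu$. Then multiply by a smooth cutoff that equals one on $\{|\mu|\le C,\ g\ge1/L\}$ and has compact support in $\{g>0\}$.
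\end{proof}

\section{Proposed Test}\label{sec:test}

A natural target is $\int\prod_{e\in\cC}B_e(x)^2\,dx$, which vanishes under $\cH_0$. Strong edges, however, magnify the estimation error in the weak ones. We therefore use a pilot estimate to replace visibly strong edges by small constants. We then estimate the remaining integral from many partitions of the tissue at once.

\subsection{Pilot Estimate}

Put $\gamma(s)=\nu/(2\nu+q-qs)$ for $s\in[0,1]$, so that $\rho_m=n^{-\gamma(1/m)}$ and $\rho_1=n^{-1/2}$. Let
\[
h_0=\lceil n^{1/(2\nu+q)}\rceil^{-1},\qquad h_\ell=2^{-\ell}h_0,\qquad \eta=h_0^\nu,\qquad \tau=n^\delta\eta,\qquad D=\lceil2p/\gamma(0)\rceil .
\]
The constant $\delta\in(0,\gamma(0)/2]$ depends only on $p,q,\nu$. It is taken small enough for Lemmas~\ref{lem:multi} and \ref{lem:flat} in the Appendix.

Partition $[0,1]^q$ into cubes of side $h_\ell$. Let $\Pi_\ell$ be the orthogonal projection onto the functions that are polynomials of degree less than $\nu$ on each cube, and let $\Pi_\ell(x,x')$ be its kernel. Split the sample into folds $\mathcal I_0,\dots,\mathcal I_D$ of size $\lfloor n/(D+1)\rfloor$ and define
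\[
\hat\mu_\ell^{(i)}(x)=\frac1{|\mathcal I_i|}\sum_{i'\in\mathcal I_i}\Pi_\ell(x,X_{i'})\,\phi(Y_{i'}),
\]
which has mean $\Pi_\ell\mu(x)$. The pilot estimates are $\tilde\mu=\hat\mu_0^{(0)}$ and $\tilde B=\Psi(\tilde\mu)$.

\subsection{Multiresolution Correction}\label{sec:corr}

Let $u=\mu-\tilde\mu$. Consider an integral $J=\int a(x)\prod_{i=1}^mu_{c_i}(x)\,dx$, where $m\le D$, the $c_i$ index coordinates, and the weight $a$ depends only on the pilot. For $m=1$, let $\hat J$ be the average of $a(X)\phi_{c_1}(Y)$ over $\mathcal I_1$, minus $\int a\tilde\mu_{c_1}$. For $m\ge2$, put $\hat u^{(i)}_0=\hat\mu_0^{(i)}-\tilde\mu$ and $\hat u^{(i)}_\ell=\hat\mu^{(i)}_\ell-\hat\mu^{(i)}_{\ell-1}$ for $\ell\ge1$, and let
\begin{equation}\label{eq:Jhat}
\hat J=\sum_{\boldsymbol\ell\in\mathcal L_m}\int a(x)\prod_{i=1}^m\hat u^{(i)}_{\ell_i,c_i}(x)\,dx .
\end{equation}
Here $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$ has nonnegative integer entries, $|\boldsymbol\ell|=\sum_i\ell_i$, and
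\[
\mathcal L_m=\Big\{\boldsymbol\ell:\ 2^{-\nu|\boldsymbol\ell|}\ge h_0^{q/2}\,2^{q(|\boldsymbol\ell|-\max_i\ell_i)/2}\Big\}.
\]
This finite set keeps a combination of resolutions when its possible signal exceeds its noise. Some factors may use a very fine partition if the others use coarse ones.

Now let $F(x,z)$ be smooth in $z$ and depend on the data only through the pilot. To estimate $\Theta(F)=\int F(x,\mu(x))\,dx$, expand $F(x,\cdot)$ to order $D$ around $\tilde\mu(x)$. The constant term is known, and each other term has the form $J$. Replacing each $J$ by $\hat J$ defines $\hat\Theta(F)$.

\subsection{Decision Rule}\label{sec:rule}

Given a threshold $t_0$, the test rejects $\cH_0$ if any of the following steps rejects.
\begin{itemize}
\item \textit{Step 1 (strong loops).} Reject if, at some $x$, either $\Psi_0(\tilde\mu(x))>1/2$ or the edges with $|\tilde B_e(x)|>2\tau$ contain a loop.

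\item \textit{Step 2 (weak varying loops).} Define
\[
f_e(x,z)=\begin{cases}\Psi_e(z),&|\tilde B_e(x)|\le2\tau,\\ \tau\,\mathrm{sign}\,\tilde B_e(x),&|\tilde B_e(x)|>2\tau.\end{cases}
\]
For each loop $\cC$ and each choice of exponents $d_e\in\{1,2\}$, put $F=\prod_{e\in\cC}f_e^{d_e}$ and $d=\sum_ed_e$. Reject if $|\hat\Theta(F)|>t_0\rho_d^d$.

\item \textit{Step 3 (weak constant loops).} Put $\tilde b_e=\int\tilde B_e$. Consider each loop $\cC$ whose edges all satisfy $\|\tilde B_e-\tilde b_e\|_\infty\le2\tau$. With $F_e(x,z)=\Psi_e(z)-\tilde b_e$, estimate the spatial mean and variance of $B_e$ by
\[
\hat b_e=\tilde b_e+\hat\Theta(F_e),\qquad \hat V_e=\hat\Theta(F_e^2)-\hat\Theta(F_e)^2 .
\]
Reject if $\frac12\min_{e\in\cC}\hat b_e^2-\sum_{e\in\cC}\hat V_e>t_0\rho_2^2$.
\end{itemize}

\section{Minimax Detection Rates}\label{sec:rates}

We now show that this test is rate optimal against all the alternatives of Definition~\ref{def:alt} at once, in the stated range of $\nu$. A test $\psi_n$ equals one when it rejects.

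\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and fix $\alpha\in(0,1)$. There are positive constants $t_0,C_\alpha,c_\alpha$, depending only on $\alpha,p,q,\nu,R,L$, such that the following holds for each alternative $\cH(\cdot)$ in Definition~\ref{def:alt}, with degree $d$ and $\rho_d$ as in \eqref{eq:rate}.
\begin{itemize}
\item[(i)] For every $\nu>0$, the test $\psi_n$ of Section~\ref{sec:rule} satisfies
\[
\limsup_{n\to\infty}\sup_{P\in\cH_0}\E_P\psi_n\le\alpha,\qquad
\limsup_{n\to\infty}\sup_{P\in\cH(C_\alpha\rho_d)}\E_P(1-\psi_n)\le\alpha .
\]
\item[(ii)] If $\nu\ge q/(2d)$, then every sequence of tests $\psi_n$ satisfies
\[
\liminf_{n\to\infty}\Big\{\sup_{P\in\cH_0}\E_P\psi_n+\sup_{P\in\cH(c_\alpha\rho_d)}\E_P(1-\psi_n)\Big\}\ge1-\alpha .
\]
This remains true if it is known that $X$ is uniform, $M=0$, the noises are standard logistic, and only the edges of one specified loop can be present. If $\nu\ge q/d$, it also holds with standard Laplace noises in place of logistic ones.
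\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app}. The lower bound for varying loops rests on parity. In each small patch, switch every edge of the loop on or off by a fair coin. If the number of absent edges is conditioned to be odd, the loop is never closed. If it is conditioned to be even, the loop is closed with probability $2^{1-k}$. Any $k-1$ edges have the same joint law in the two tissues, so the difference appears only in an interaction of all $k$ weak signals. Table~\ref{tab} lists some of the resulting rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Loop} & \textbf{Degree} & $k=2$ & $k=3$ & $k=4$\\
\hline
Constant coefficients & $2$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$\\
\hline
Feedback of one sign & $k$ & $n^{-1/3}$ & $n^{-3/10}$ & $n^{-2/7}$\\
\hline
No sign restriction & $2k$ & $n^{-2/7}$ & $n^{-3/11}$ & $n^{-4/15}$\\
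\hline
\end{tabular}
\caption{Minimax detection rates for Lipschitz networks on a planar tissue ($\nu=1$, $q=2$). The usual estimation rate is $n^{-1/4}$.}
\label{tab}
\end{table}

We call a sequence the \textit{minimax detection rate} of a problem if both displayed conclusions of Theorem~\ref{thm:main} hold for it. When the alternative is simply distance from acyclicity, the number of genes enters the exponent.

\begin{corollary}\label{cor:all}
Let $\Delta(x)$ be the Frobenius distance from $B(x)$ to the set of acyclic matrices. If $\nu\ge q/(4p)$, the minimax detection rate for $\cH_0$ against $\{P\in\cP:\|\Delta\|_2\ge\epsilon\}$ is $\rho_{2p}=n^{-\nu/\{2\nu+q-q/(2p)\}}$.
\end{corollary}

\begin{proof}
Let $w(x)=\max_\cC w_\cC(x)$, the maximum being over loops. Every loop must be opened, and deleting all edges of magnitude at most $w(x)$ opens them all. Hence $w\le\Delta\le pw$. The alternative therefore contains $\cH_{p,p}(\epsilon)$ and is contained in $\bigcup_k\cH_{k,k}(\epsilon/C)$. Since $\rho_d$ increases with $d$, Theorem~\ref{thm:main} applies.
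\end{proof}

The same rates govern other motifs, such as a mediating path or a feed-forward triangle, under a gain condition that identifies $B$.

\begin{corollary}\label{cor:motif}
Restrict $\cP$ to models with $G(B(x))\le1-1/L$ for all $x$, and let $\cC$ be any fixed set of $k\ge2$ edges. Consider testing $w_\cC\equiv0$ against $\|w_\cC\|_2\ge\epsilon$, with the sign restriction of Definition~\ref{def:alt}(a) on the alternative. If $d=k+k'$ and $\nu\ge q/(2d)$, the minimax detection rate is $\rho_d$.
\end{corollary}

\begin{proof}
Here $\Psi(\mu)=B$ everywhere. Reject if all edges of $\cC$ have $|\tilde B_e(x)|>2\tau$ at some $x$, or if Step 2 applied to $\cC$ rejects. The analysis of Step 2 in Appendix~\ref{app:upper} and the logistic lower bound in Appendix~\ref{app:parity} do not use that $\cC$ is a loop.
\end{proof}

\section{Discussion}\label{sec:disc}

We have found the rate at which feedback can be distinguished from spatially varying acyclic regulation, for $\nu\ge q/(2d)$. The result bears on how fitted networks should be read. A loop can be detected in a tissue even when its edges are smaller than the usual pointwise estimation error, so inspecting spot-level graphs does not exhaust the evidence. On the other hand, a claim of weak feedback depends on how quickly the causal order is allowed to change. Even when the true loop is constant in space, a test that is valid for all $\nu$-H\"older DAGs, $\nu\ge q/4$, needs a strength of order $n^{-2\nu/(4\nu+q)}$. These limits apply to decisions based on posterior probabilities as well. They do not say whether any particular reported loop is real.

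Several questions remain. For $\nu<q/(2d)$ we prove only the upper bound. The locations are random with a H\"older density, so lattice designs are not covered. The number of genes is fixed and hidden confounders are excluded. Finally, the test uses the constants that define $\cP$ and is designed to establish rates. Its use on data would require a practical construction of $\Psi$ and a calibration of the threshold.

\newpage
\appendix
\section{Appendix}\label{app}

Throughout, $n$ is sufficiently large and all bounds are uniform over $\cP$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

We need three lemmas. They use the following standard facts about piecewise polynomial projections. The ranges of the $\Pi_\ell$ are nested. The kernel $\Pi_\ell(x,x')$ is bounded by $Ch_\ell^{-q}$ and vanishes unless $x$ and $x'$ share a cube. Consequently, by Taylor's theorem, $\|\mu-\Pi_\ell\mu\|_\infty\le Ch_\ell^\nu$. We also note that $nh_0^q\asymp\eta^{-2}$ and that each conditional moment of $\phi(Y)$ is bounded, by (A2).

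\begin{lemma}\label{lem:pilot}
The event $\cE=\{\|\tilde\mu-\mu\|_\infty\le n^{-\delta/2}\tau\}$ has probability tending to one. On $\cE$, $\|\tilde B_e-\Psi_e(\mu)\|_\infty\le\tau$ for all $e$, and $\|\Psi_0(\tilde\mu)-\Psi_0(\mu)\|_\infty<1/2$.
\end{lemma}

\begin{proof}
The bias of $\tilde\mu$ is at most $C\eta$. Expand $\tilde\mu-\Pi_0\mu$ on each cube in a rescaled, bounded polynomial basis. There are at most $Cn$ coefficients, each a centered average. By Rosenthal's inequality, the absolute moment of order $s\ge2$ of each is at most $C_s\{(nh_0^q)^{-s/2}+(nh_0^q)^{1-s}\}\le C_s'\eta^s$. Since $n^{-\delta/2}\tau=n^{\delta/2}\eta$, Markov's inequality with $s=4/\delta$ and a union bound prove the first claim. The others follow because $\Psi$ and $\Psi_0$ are Lipschitz.
\end{proof}

From now on we condition on a pilot fold for which $\cE$ holds.

\begin{lemma}\label{lem:multi}
If $\delta$ is small enough, then $\{\E(\hat J-J)^2\}^{1/2}\le C\|a\|_\infty\,\rho_m^m$ for $1\le m\le D$.
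\end{lemma}

\begin{proof}
Assume $\|a\|_\infty=1$ and suppress the coordinate indices. For $m=1$, $\hat J$ is unbiased with variance at most $C/n$. Let $m\ge2$. Write $u=\sum_{\ell\ge0}u_\ell$, where $u_0=\Pi_0\mu-\tilde\mu$ and $u_\ell=(\Pi_\ell-\Pi_{\ell-1})\mu$. Then $\E\hat u_\ell^{(i)}=u_\ell$, and for $\ell\ge1$,
\begin{equation}\label{eq:levels}
\|u_\ell\|_\infty\le C\eta2^{-\nu\ell},\qquad \sup_x\{\E\hat u^{(i)}_\ell(x)^2\}^{1/2}\le C\eta2^{q\ell/2}.
\end{equation}
For $\ell=0$, both bounds hold with an extra factor $n^\delta$. Put $\Lambda_{\boldsymbol\ell}=n^{m\delta}$ if some $\ell_i=0$, and $\Lambda_{\boldsymbol\ell}=1$ otherwise. Let $\hat J_{\boldsymbol\ell}$ be the summand in \eqref{eq:Jhat} and let $J_{\boldsymbol\ell}=\int a\prod_iu_{\ell_i}$. Then $J=\sum_{\boldsymbol\ell}J_{\boldsymbol\ell}$, and
\begin{equation}\label{eq:signal}
|J_{\boldsymbol\ell}|\le C\Lambda_{\boldsymbol\ell}\,\eta^m2^{-\nu|\boldsymbol\ell|}.
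\end{equation}

\underline{Bound the noise of one term.} For a fixed function $v$, the integral $\int v(\hat u_\ell^{(i)}-u_\ell)$ is a centered average of $(\Pi v)(X)\phi(Y)$, where $\Pi$ is the orthogonal projection $\Pi_\ell-\Pi_{\ell-1}$, or $\Pi_0$ if $\ell=0$. Its second moment is at most $C\|v\|_2^2/n$. Relabel so that $\ell_1\le\dots\le\ell_m$, and write
\[
\hat J_{\boldsymbol\ell}-J_{\boldsymbol\ell}=\sum_{s=1}^m\int\Big(a\prod_{i<s}\hat u^{(i)}_{\ell_i}\prod_{i>s}u_{\ell_i}\Big)\big(\hat u^{(s)}_{\ell_s}-u_{\ell_s}\big).
\]
The first bracket is independent of fold $s$, and its factors are independent of one another. By \eqref{eq:levels}, the $s$th summand has root mean square at most $C\Lambda_{\boldsymbol\ell}\,n^{-1/2}\eta^{m-1}2^{q(\ell_1+\dots+\ell_{s-1})/2}$. Since $n^{-1/2}\asymp\eta h_0^{q/2}$,
\begin{equation}\label{eq:noise}
\{\E(\hat J_{\boldsymbol\ell}-J_{\boldsymbol\ell})^2\}^{1/2}\le C\Lambda_{\boldsymbol\ell}\,\eta^mh_0^{q/2}\,2^{q(|\boldsymbol\ell|-\max_i\ell_i)/2}.
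\end{equation}

\underline{Sum over resolutions.} Use \eqref{eq:noise} on $\mathcal L_m$ and \eqref{eq:signal} outside it. This gives
\begin{equation}\label{eq:sum}
\{\E(\hat J-J)^2\}^{1/2}\le C\eta^m\sum_{\boldsymbol\ell}\Lambda_{\boldsymbol\ell}\min\Big\{2^{-\nu|\boldsymbol\ell|},\ h_0^{q/2}2^{q(|\boldsymbol\ell|-\max_i\ell_i)/2}\Big\}.
\end{equation}
Put $t=|\boldsymbol\ell|$ and $z=m\max_i\ell_i-t\ge0$. The pair $(t,z)$ determines $\max_i\ell_i$, and each entry lies within $z$ of this maximum. Hence at most $(z+1)^m$ indices share a pair $(t,z)$. The last exponent in \eqref{eq:sum} equals $a_0t-qz/(2m)$, where $a_0=q(1-1/m)/2$.

For $a_1,A>0$, splitting the sum where its two terms cross gives $\sum_t\min\{2^{-\nu t},A2^{a_1t}\}\le CA^{\nu/(\nu+a_1)}$. Therefore, for fixed $a_1,a_2>0$,
\begin{equation}\label{eq:geom}
\sum_{z\ge0}(z+1)^m\sum_{t\ge0}\min\big\{2^{-\nu t},\ h_0^{q/2}2^{a_1t-a_2z}\big\}\le Ch_0^{q\nu/(2\nu+2a_1)}.
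\end{equation}
Taking $a_1=a_0$ and $a_2=q/(2m)$, the indices with no zero entry contribute at most
\[
C\eta^mh_0^{q\nu/(2\nu+q-q/m)}=Ch_0^{(2\nu+q)m\gamma(1/m)}\le C\rho_m^m .
\]
If some entry is zero, then $z\ge\max_i\ell_i\ge t/m$. For these indices we may use \eqref{eq:geom} with $a_1=a_0-q/(4m^2)>0$ and $a_2=q/(4m)$. This improves the last bound by a fixed negative power of $n$, which absorbs $\Lambda_{\boldsymbol\ell}=n^{m\delta}$ when $\delta$ is small.
\end{proof}

Call $F$ \textit{flat of order $d$} if its $z$-derivatives up to order $D+1$ are bounded by $C$, and those of order $m$, $1\le m<d$, are bounded by $C\tau^{d-m}$ at $z=\tilde\mu(x)$. No smoothness in $x$ is required.

\begin{lemma}\label{lem:flat}
Let $\delta$ be small enough and let $F$ be flat of order $d$. The root mean square error of $\hat\Theta(F)$ is at most $C\rho_d^d$ if $2\le d\le2p$, and at most $C(\rho_1+\rho_2^2)$ if $d=1$.
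\end{lemma}

\begin{proof}
The Taylor remainder is at most $C\tau^{D+1}\le Cn^{-p}\le C\rho_d^d$. By Lemma~\ref{lem:multi}, the terms of order $m$ contribute at most $C\tau^{(d-m)_+}\rho_m^m$. For $1\le m<d$, strict convexity of $\gamma$ gives $d\gamma(1/d)<m\gamma(1/m)+(d-m)\gamma(0)$. Hence, for small $\delta$,
\begin{equation}\label{eq:convex}
\tau^{d-m}\rho_m^m\le\rho_d^d\qquad(1\le m<d\le2p).
\end{equation}
For the other terms, $m\gamma(1/m)=\nu m^2/\{(2\nu+q)m-q\}$ is increasing on $m\ge2$. Thus $\rho_m^m\le\rho_d^d$ for $m\ge d\ge2$, which also gives the claim for $d=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\underline{Estimation errors.} Each $F$ in Step 2 is a product of $d$ factors that have bounded derivatives and magnitude at most $2\tau$ at $z=\tilde\mu(x)$. By the product rule, it is flat of order $d$. Likewise, $F_e$ and $F_e^2$ in Step 3 are flat of orders $1$ and $2$.

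Put $\bar b_e=\int\Psi_e(\mu)$ and $V_e=\int\{\Psi_e(\mu)-\bar b_e\}^2=\Theta(F_e^2)-\Theta(F_e)^2$. On $\cE$ we have $|\Theta(F_e)|\le\tau$, and $\tau\rho_1\le\rho_2^2$ by \eqref{eq:convex}. The number of statistics depends only on $p$. By Lemma~\ref{lem:flat} and Chebyshev's inequality, there is a constant $A$, depending also on $\alpha$, such that with conditional probability at least $1-\alpha$,
\begin{equation}\label{eq:errors}
|\hat\Theta(F)-\Theta(F)|\le A\rho_d^d,\qquad|\hat b_e-\bar b_e|\le A\rho_2,\qquad|\hat V_e-V_e|\le A\rho_2^2
\end{equation}
for all $F$ in Step 2 and all edges used in Step 3. Take $t_0=A^2+pA$. By Lemma~\ref{lem:pilot}, it suffices to show that the test is correct when $\cE$ and \eqref{eq:errors} hold.

\underline{The null hypothesis.} By Proposition~\ref{prop:id}, $\Psi_0(\mu)=0$ and $\Psi(\mu)=B$. For each $x$ and each loop $\cC$, some $e\in\cC$ has $B_e(x)=0$. For this edge $|\tilde B_e(x)|\le\tau$, so Step 1 does not reject. Also $f_e(x,\mu(x))=0$, so $\Theta(F)=0$ and Step 2 does not reject. The same edge shows that $\sum_{e\in\cC}(B_e(x)-\bar b_e)^2\ge\min_{e\in\cC}\bar b_e^2$. Integrating over $x$ gives $\sum_eV_e\ge\min_e\bar b_e^2$. Therefore
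\[
\tfrac12\min_e\hat b_e^2-\sum_e\hat V_e\le\min_e\bar b_e^2+A^2\rho_2^2-\sum_eV_e+pA\rho_2^2\le t_0\rho_2^2,
\]
and Step 3 does not reject.

\underline{The alternatives.} Suppose Step 1 does not reject. Then $\Psi_0(\mu(x))<1$ for all $x$, so Proposition~\ref{prop:id} gives $\Psi(\mu)=B$. Let $\cC$ be the loop in Definition~\ref{def:alt}. At every $x$, some edge of $\cC$ has $|\tilde B_e(x)|\le2\tau$, so $w_\cC(x)\le3\tau$.

For $\cH_{k,k'}(\epsilon)$, take $d_e=1$ on the $k-k'$ edges whose product has one sign, and $d_e=2$ on the rest. Each $f_e(x,\mu(x))$ has the sign of $B_e(x)$ and magnitude at least $w_\cC(x)/3$. Thus $F(x,\mu(x))$ does not change sign, and
\[
|\Theta(F)|\ge3^{-d}\int w_\cC^d\ge(\epsilon/3)^d .
\]
Step 2 rejects when $\epsilon=C_\alpha\rho_d$ and $C_\alpha$ is large.

For $\cH_k^{\mathrm{const}}(\epsilon)$, each $\tilde B_e$, $e\in\cC$, is within $\tau$ of a constant, so Step 3 considers $\cC$. Here $V_e=0$ and $|\bar b_e|\ge\epsilon$. The statistic is at least $\frac12(\epsilon-A\rho_2)^2-pA\rho_2^2$, which exceeds $t_0\rho_2^2$ when $\epsilon=C_\alpha\rho_2$ and $C_\alpha$ is large.
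\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) for Varying Loops}\label{app:parity}

Let $X$ be uniform, let $M=0$, and let all noises have the standard logistic or the standard Laplace density $f$. Fix $\cC$ with $k$ edges and set all other coefficients to zero. If the coefficients on $\cC$ are $b\in\R^k$, with $|b|$ small, then $Y$ has density
\[
p_b(y)=\det(I-B)\prod_{j=1}^pf\big((y-By)_j\big).
\]
For a small constant $c\in(0,1]$, put
\[
h=\lceil\rho_d^{-1/\nu}\rceil^{-1},\qquad \epsilon=ch^\nu,\qquad N=nh^q\asymp h^{q/d-2\nu},\qquad\lambda=\sqrt{cN}\,h^\nu .
\]
Below, $C$ does not depend on $c$. We have $\lambda\le1$ and $\lambda^{2d}\le Cc^dh^q$. The condition $\nu\ge q/(2d)$ gives $N\ge1/C$, and the condition $\nu\ge q/d$ gives $Nh^\nu\ge1/C$.

\underline{The two priors.} Set $d_e=2$ on $k'$ edges and $d_e=1$ on the others, so that $d=\sum_ed_e$. Define
\begin{align*}
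\mathcal S_e&=\{0,1\},&\sigma_e&=\tfrac12(\delta_1-\delta_0)&&\text{if }d_e=1,\\
\mathcal S_e&=\{-1,0,1\},&\sigma_e&=\tfrac14(\delta_1-2\delta_0+\delta_{-1})&&\text{if }d_e=2,
\end{align*}
where $\delta_s$ is a point mass. The signed measure $\sigma=\bigotimes_e\sigma_e$ on $\mathcal S=\prod_e\mathcal S_e$ has total mass zero and total variation one. Hence $\pi_1=2\sigma^+$ and $\pi_0=2\sigma^-$ are probability measures. Under $\pi_0$, the number of zero coordinates is odd. Under $\pi_1$, no coordinate is zero with probability $2^{1-k}$.

Fix a smooth nonzero function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^q$. Partition $[0,1]^q$ into cubes of side $h$. Independently for each cube, with lower corner $x_0$, draw $s\sim\pi_i$ and set
\[
B_e(x)=\epsilon s_e\,\varphi\{(x-x_0)/h\}
\]
on that cube. Call this prior $i$. The H\"older norms are at most $Cc$ and the spectral radius is at most $p\epsilon$, so the models lie in $\cP$ for small $c$. Under prior $0$, $w_\cC\equiv0$. Under prior $1$, the edges with $d_e=1$ are nonnegative, and the law of large numbers gives $\|w_\cC\|_2\ge2^{-k/2}\epsilon\|\varphi\|_2$ with probability tending to one.

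\underline{A norm on functions of the signs.} Each function $K$ on $\mathcal S\times\mathcal S$ has a unique expansion $K(s,s')=\sum K_{\beta\beta'}s^\beta(s')^{\beta'}$ with $0\le\beta_e,\beta_e'\le d_e$. Define
\[
\|K\|_\lambda=\sum|K_{\beta\beta'}|\,\lambda^{-|\beta|-|\beta'|}.
\]
Products are reduced to this form by $s_e^2=s_e$ if $d_e=1$, and by $s_e^3=s_e$ if $d_e=2$. Reduction lowers degrees and $\lambda\le1$, so the norm is submultiplicative. For $v\in[0,1]$, let
\[
K^v(s,s')=\int\frac{p_{\epsilon vs}\,p_{\epsilon vs'}}{p_0}.
\]
We claim that
\begin{equation}\label{eq:onecell}
\|K^v\|_\lambda\le1+C/N .
\end{equation}

\underline{Proof of \eqref{eq:onecell} for logistic noise.} Each ratio $f^{(r)}/f$ is bounded, and $f(y-a)\le e^{|a|}f(y)$. By dominated convergence, $(b,b')\mapsto\int p_bp_{b'}/p_0$ is infinitely differentiable near the origin. A coefficient of $K^v$ of degree $m=|\beta|+|\beta'|$ is a fixed multiple of a mixed finite difference of this function, of order $m$ and step $\epsilon v$. It is therefore at most $C\epsilon^m$ in magnitude. Since $K^v(s,0)=K^v(0,s')=1$, the constant term is one and there are no terms of degree one. For $m\ge2$ we have $(\epsilon/\lambda)^m=(c/N)^{m/2}\le C/N$, which proves the claim.

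\underline{Proof of \eqref{eq:onecell} for Laplace noise.} Here $\cC$ is a loop. Label the genes so that edge $e$ is $e-1\to e$ for $e=1,\dots,k$, with $y_0=y_k$. Then
\begin{equation}\label{eq:ratio}
\frac{p_b(y)}{p_0(y)}=\Big(1-\prod_eb_e\Big)\prod_e\frac{f(y_e-b_ey_{e-1})}{f(y_e)} .
\end{equation}
Let $H$ denote any function of the form $C(1+|y|)^Ce^{C\epsilon|y|}$, and let $I_e$ be the indicator of $\{|y_e|\le C\epsilon|y_{e-1}|\}$. For each set $S\subseteq\{1,\dots,k\}$,
\begin{equation}\label{eq:kink}
\int H\prod_{e\in S}I_e\;p_0\le C\epsilon^{|S|}.
\end{equation}
Indeed, if $|S|=k$, the product vanishes almost everywhere. Otherwise, following the inequalities backward along the loop gives $|y_e|\le C\epsilon\max_{j\notin S}|y_j|$ for all $e\in S$. Integrating these coordinates first, and using that $f$ is bounded, gives \eqref{eq:kink}.

On $\mathcal S_e$, write $f(y_e-\epsilon vs_ey_{e-1})/f(y_e)=1+A_{e1}s_e+A_{e2}s_e^2$, with $A_{e2}=0$ if $d_e=1$. Since $\log f$ is Lipschitz, $|A_{e1}|$ and $|A_{e2}|$ are at most $\epsilon H$. If $d_e=2$ and $I_e=0$, then $A_{e2}=\cosh(\epsilon vy_{e-1})-1$. Hence $|A_{e2}|\le(\epsilon^2+\epsilon I_e)H$.

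Let $\bar K$ be $K^v$ without its two determinant factors. Its coefficients are $\int\prod_eA_{e\beta_e}A_{e\beta'_e}\,p_0$, with $A_{e0}=1$. Let $m=|\beta|+|\beta'|$, and let $t$ count the edges with $\beta_e=\beta_e'=2$. By \eqref{eq:kink}, each such edge contributes a factor $\epsilon^3$ and each other edge contributes $\epsilon^{\beta_e+\beta_e'}$. So the coefficient is at most $C\epsilon^{m-t}$ in magnitude.

We have $\bar K=1$ whenever at most one of its $2k$ arguments is nonzero. Thus its constant term is one and its other terms have $m\ge\max\{2,4t\}$, which implies $m/2-t\ge1$. It follows that
\[
\epsilon^{m-t}\lambda^{-m}=(c/N)^{m/2-t}(Nh^\nu)^{-t}\le C/N .
\]
Each determinant factor has norm at most $1+(\epsilon/\lambda)^k\le1+C/N$. Submultiplicativity now gives \eqref{eq:onecell}.

\underline{Distance between the mixtures.} Condition on the locations. Consider a cube with $N'$ cells, at which the rescaled bump takes values $v_1,\dots,v_{N'}$. Let $\bar p_0$ and $\bar p_1$ be the joint densities of their expressions under the two priors, and put $\bar p=p_0^{\otimes N'}$. Then
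\[
\int\frac{(\bar p_1-\bar p_0)^2}{\bar p}=4\iint\prod_{i=1}^{N'}K^{v_i}(s,s')\,d\sigma(s)\,d\sigma(s').
\]
The measure $\sigma_e$ annihilates polynomials of degree below $d_e$. Only the coefficient of top degree $2d$ survives, so \eqref{eq:onecell} bounds the right side by $4\lambda^{2d}(1+C/N)^{N'}$. The configuration $s=0$ has mass $2^{1-k}$ under $\pi_0+\pi_1$, so $\bar p_0+\bar p_1\ge2^{1-k}\bar p$. Hence
\[
\int\big(\sqrt{\bar p_1}-\sqrt{\bar p_0}\big)^2\le\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0+\bar p_1}\le C\lambda^{2d}(1+C/N)^{N'}.
\]
Given the locations, the $h^{-q}$ cubes are independent under both priors, and squared Hellinger distance is subadditive over products. The count $N'$ is binomial with mean $N$, so $\E(1+C/N)^{N'}\le e^C$. The squared Hellinger distance between the two laws of the full sample is therefore at most $Ch^{-q}\lambda^{2d}\le Cc^d$.

Choose $c$ so that their total variation distance is at most $\alpha$. The two error probabilities of any test, averaged over the priors, then sum to at least $1-\alpha$. Prior $0$ is supported on the null. Prior $1$ gives probability tending to one to the alternative at level $c_\alpha\rho_d$, for a suitable $c_\alpha>0$. This proves the claim. \qed

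\subsection{Proof of Theorem~\ref{thm:main}(ii) for Constant Loops}

Keep the notation of Appendix~\ref{app:parity}, now with $d=2$. The alternative is the single model with $b^*=(\epsilon,\dots,\epsilon)$ at all locations. We imitate it by a random patchwork in which edges $1$ and $2$ are never present together.

\underline{The null prior.} Let $\{\omega(\cdot-a):a\in\mathbb Z^q\}$ be a smooth nonnegative partition of unity, with $\omega$ supported in $(-1,1)^q$. For independent uniform signs $\xi_a$, put $Z(x)=\sum_a\xi_a\omega(x/h-a)$. Let $\chi$ be smooth with values in $[0,1]$, with $\chi=0$ on $(-\infty,0]$ and $\chi(1)=1$. At most $2^q$ signs affect $Z(x)$, so $\bar\chi(x)=\E\chi(Z(x))\ge2^{-2^q}$. Define
\[
b_1(x)=\epsilon\,\frac{\chi(Z(x))}{\bar\chi(x)},\qquad b_2(x)=\epsilon\,\frac{\chi(-Z(x))}{\bar\chi(x)},\qquad b_e(x)=\epsilon\quad(e\ge3).
\]
Derivatives of order $r$ of these functions are $O(\epsilon h^{-r})$, so their H\"older norms are at most $Cc$. Since $b_1b_2\equiv0$, the prior is supported on $\cH_0$ for small $c$. By symmetry, $\E b(x)=b^*$ for every $x$.

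\underline{One cell.} For $|b|\le C\epsilon$, expanding \eqref{eq:ratio}, which holds for both noise laws, gives
\[
\frac{p_b}{p_0}=1-\sum_eb_e\,y_{e-1}\frac{f'(y_e)}{f(y_e)}+r_b(y).
\]
The remainder satisfies $|r_b|\le\epsilon^2H$ for logistic noise and $|r_b|\le(\epsilon^2+\epsilon\sum_eI_e)H$ for Laplace noise. Also $p_0/p_{b^*}\le H$. Put
\[
\zeta(b,b')=\int\frac{(p_b-p_{b^*})(p_{b'}-p_{b^*})}{p_{b^*}},
\]
so that $|\zeta|\le C\epsilon^2$. Let $b(\cdot)$ and $b'(\cdot)$ be independent draws from the prior. The linear terms cancel in $\E p_{b(x)}-p_{b^*}$. Using \eqref{eq:kink} in the Laplace case, we obtain
\[
\E\zeta(b(x),b'(x))=\int\frac{(\E p_{b(x)}-p_{b^*})^2}{p_{b^*}}\le
\begin{cases}C\epsilon^4&\text{for logistic noise},\\ C\epsilon^3&\text{for Laplace noise}.\end{cases}
\]
Now $\epsilon\le c\rho_2$. We have $n\rho_2^4\le1$ when $\nu\ge q/4$, and $n\rho_2^3\le1$ when $\nu\ge q/2$. In both cases, $n\E\zeta\le Cc^3$.

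\underline{The full sample.} Let $W=\int\zeta(b(x),b'(x))\,dx$. The chi-squared divergence of the null mixture from the alternative equals $\E(1+W)^n-1$. Since $1+W\ge0$, it is at most $\E e^{nW}-1$.

Split $W$ into its integrals over the $h^{-q}$ cubes. Each is bounded by $C\epsilon^2h^q$ and depends only on the signs at the vertices of its cube. The cubes fall into $2^q$ classes within which no two share a vertex. H\"older's inequality across classes and Hoeffding's lemma within each class give
\[
\E e^{nW}\le\exp\big(n\E W+Cn^2\epsilon^4h^q\big)\le\exp(Cc^3),
\]
because $n^2h^{4\nu+q}\le1$. For small $c$, the total variation distance is at most $\alpha$. The alternative lies in $\cH_k^{\mathrm{const}}(c_\alpha\rho_2)$ for a suitable $c_\alpha>0$, which completes the proof. \qed

\end{document}
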